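# Analysis of the Retention Queue: Underflow Exponents for Energy Storage Systems with Log-convex Self-discharge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy storage is dimensioned so that it rarely runs empty. Queueing models for this task usually assume that charge is kept forever or decays exponentially. In real devices, charge also migrates into the interior and may return later. We analyze a finite-capacity queue, the *retention queue*, whose self-discharge follows an arbitrary nonincreasing log-convex curve. This covers the leakage queue, the kinetic battery model, diffusion and fractional models, and RC equivalent circuits. For a stationary ergodic net charge with positive mean, we bound the underflow probability from both sides, uniformly over all such curves. For bounded i.i.d. or finite-state Markov net charge, a one-variable formula gives the exponent, up to a rescaling of the fluctuations that vanishes for large capacity and small long-run leakage. For Gaussian net charge, we obtain non-asymptotic bounds, in closed form if the autocovariance is nonincreasing. These contain a safety margin, and we prove that diffusion-limited storage with a small average surplus needs all of it to leading order. We also show that the loss floor of the leakage queue disappears when the self-discharge curve is not summable.

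## I. Introduction

Storage lets a variable energy source serve a load, provided that it is large enough to bridge the periods of deficit. Since capacity is expensive, a designer needs to know how the probability of an empty store depends on the capacity, on the statistics of supply and demand, and on the device.

Raeis, Burchard, and Liebeherr [1] showed that self-discharge changes the answer qualitatively. Their *leakage queue* loses a fraction $\gamma$ of its content in each time slot. If the average net charge is $\mu>0$, capacity much beyond $\mu/\gamma$ is of little use, and the underflow probability settles at a floor. They regarded circuit and electrochemical models as analytically intractable. They also left open the treatment of dependent inputs and of highly random inputs in the regime $C<\mu/\gamma$.

Exponential decay is a strong restriction. Much of the voltage drop of a resting supercapacitor comes from redistribution of charge [2], and a resting battery recovers charge that was unavailable before [3]. Such a device has memory. A leakage queue forgets its past whenever it is full, but a battery with a saturated terminal may still have a depleted interior. The usual argument, which looks back to the last overflow, is then unavailable.

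In this paper we describe a device by its *retention curve* $g_k$, the level that remains $k$ slots after a unit charge. We assume that the curve is nonincreasing and log-convex, and that the net charge is stationary and ergodic with mean $\mu>0$. Let $\gamma=1/\sum_k g_k$, and let $N=\min\{C/\mu,1/\gamma\}$, where $C$ is the capacity. Our findings are as follows.

- For bounded i.i.d. or finite-state Markov net charge, the underflow exponent is
$$\sup_{\theta\ge0}\Big\{\theta C-\sum_{k\ge0}\big[\Lambda(\theta g_k)-(\mu-\gamma C)\theta g_k\big]^+\Big\},$$
where $\Lambda$ is the limiting cumulant generating function of the centered deficit. The error amounts to rescaling the fluctuations by $1+o(1)$ as $N\to\infty$, uniformly in $g$ (Theorem 4).
- For Gaussian net charge and $C\ge\mu$, a deterministic index $z$ controls the underflow probability. For large $z$, underflow is at least as rare as a deviation of $z-\sqrt{2\log N}-o(z)$ standard deviations. Its exponent is asymptotic to $z^2/2$ when $\log N=o(z^2)$. Long-range dependence is allowed (Theorem 3).
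- The margin $\sqrt{2\log N}$ is sharp, including its constant. It is attained by the diffusion law $g_k\sim A/\sqrt k$ under i.i.d. Gaussian input as $\mu\to0$ (Theorem 5).
- If $\sum_k g_k=\infty$, there is no loss floor, even for a device that eventually loses all of its charge (Corollary 1).

We study a single linear device, without conversion losses or power limits. Our estimates concern exponents. We do not determine prefactors, and we have not tuned constants for numerical use.

Section II reviews earlier work. Section III presents the model and a sample path description of underflow. Section IV constructs the steady state. Section V proves the probabilistic bounds, and Section VI applies them to specific devices. Section VII concludes.

## II. Related Work

For queues without self-discharge, exponential tail estimates under dependent input are classical [4], [5], and have been applied to storage sizing [6]. Duffield and O'Connell [7] justified the approximation by a single dominant time scale, also for long-range dependent input. Our formulas extend this principle to storage with memory, and Theorem 5 exhibits a regime where it fails.

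The leakage queue is a reflected autoregressive process of order one. Besides [1], there are transform solutions for special input distributions [8], [9]. For level-dependent drift, Asmussen and Nielsen [10] express ruin exponents as integrals of a local adjustment coefficient. Our formula reduces to such an integral for exponential curves.

The kinetic battery model [3] and its diffusion extensions have been analyzed under discharge [11]. Hermanns, Krčál, and Nies [12] treat the kinetic model with capacity limits and random recharging, and bound the depletion risk by propagating distributions numerically. We know of no earlier formula for the steady-state underflow exponent of these models.

Mathematically, our recursion is a censored autoregression, for which stationarity has been studied in finite order [13]. It is also related to the serial harness with a wall [14]. There, noise pushes a surface away from a barrier, an effect called *entropic repulsion*, and estimates follow from comparison with a free linear process. We use a comparison of this kind. The proof of Theorem 5 borrows the multiscale view of logarithmically correlated fields from work on the Gaussian free field [15].

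## III. A Queueing Model for Energy Storage with Memory

### A. Dynamics of the retention queue

Throughout, the retention curve satisfies
$$1=g_0\ge g_1\ge\cdots,\qquad g_k>0,\qquad g_k^2\le g_{k-1}g_{k+1}\quad(k\ge1). \tag{1}$$
The voltage response of an RC circuit to one slot of constant current is a positive mixture of geometric sequences. After normalization it satisfies Eq. (1), by the Cauchy–Schwarz inequality. Some examples are:

| Device | $g_k$ |
|---|---|
| Ideal storage | $1$ |
| Leakage queue | $(1-\gamma)^k$ |
| Kinetic battery | $q+(1-q)e^{-k/\tau}$, $0<q<1$ |
| Diffusion into a half-space | $\sim Ak^{-1/2}$ |
| Fractional capacitor | $\sim Ak^{-\beta}$, $0<\beta<1$ |

For a sequence $y=(y_k)_{k\ge0}$ and a process $x$, we write
$$|y|=\sum_k y_k,\qquad (y*x)(n)=\sum_k y_kx(n-k),\qquad \langle y,x\rangle=(y*x)(0).$$
Let $\mathbf 1_0=(1,0,0,\dots)$. Kaluza's theorem [16] states that a positive log-convex sequence with $g_0=1$ satisfies $g=\mathbf 1_0+f*g$ for a sequence $f\ge0$ with $f_0=0$. Here $f_1=g_1>0$. The *long-run leakage ratio* is
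$$\gamma=1-|f|=1/|g|\in[0,1).$$

The net charge $\delta(n)$ is supply minus demand in slot $n$. It is always assumed to be stationary, ergodic, and integrable, with mean $\mu>0$. We call $Z=\mu-\delta$ the centered deficit.

An accepted charge process $u$ produces the level $B=g*u$, or equivalently $B=f*B+u$. The level is the quantity that must stay within limits, such as terminal voltage or available charge. Confining it to $[0,C]$ gives the *retention queue*
$$B(n)=\min\{[(f*B)(n)+\delta(n)]^+,\,C\}. \tag{2}$$
The underflow is $l_u=[-f*B-\delta]^+$, and the overflow is $l_o=[f*B+\delta-C]^+$. Thus
$$B-f*B=\delta+l_u-l_o,\qquad l_u\le[-\delta]^+,\qquad l_o\le[\delta]^+. \tag{3}$$
The leakage queue is the case $f=(0,1-\gamma,0,\dots)$.

No other way of operating the device loses less, even with knowledge of the future.

**Lemma 1.** *Let $B'\in[0,C]$ satisfy $B'-f*B'=\delta+l_u'-l_o'$ with $l_u',l_o'\ge0$, and let $B'=B$ up to time $0$. Then $\sum_{n=1}^M l_u(n)\le\sum_{n=1}^M l_u'(n)$ for every $M$.*

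*Proof.* Let $d=[B'-B]^+$. We claim that $d+l_u\le f*d+l_u'$ in each slot. If $l_o>0$, the left side vanishes. Otherwise, Eq. (3) gives $B'-B+l_u\le f*d+l_u'$. This implies the claim, since $d=B'-B$ whenever $l_u>0$. Sum over $n$ and use $|f|\le1$. ∎

### B. The dual description

Let $\mathcal Y$ be the set of summable sequences $y\ge0$ with $y_0=1$ and $y_k\le(f*y)_k$ for $k\ge1$. By induction, $y\le g$. To each $y\in\mathcal Y$ we associate
$$\nu=\mathbf 1_0+f*y-y\ge0,\qquad |\nu|=1-\gamma|y|,$$
and the *reserve*
$$m(y)=C|\nu|+\mu|y|=C+(\mu-\gamma C)|y|.$$

Two families in $\mathcal Y$ will be used. The first consists of the truncations $g^{[T]}_k=g_k\mathbb 1_{k<T}$ for $T\ge1$. We write
$$G_T=\sum_{k<T}g_k,\qquad m_T=C+(\mu-\gamma C)G_T.$$
The second consists of the curves $g^\rho$ of the device with an added leak $0<\rho\le1$:
$$g^\rho=\mathbf 1_0+(1-\rho)f*g^\rho,\qquad |g^\rho|=\frac1{\gamma+\rho-\gamma\rho}\le\frac1{\max\{\gamma,\rho\}}.$$

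**Theorem 1.** *Let $B$ solve Eq. (2) for all $n\in\mathbb Z$.*

*(a) For each $y\in\mathcal Y$, almost surely $\langle y,l_u\rangle\ge\langle y,Z\rangle-m(y)$.*

*(b) Let $0<\kappa\le1$. Almost surely, if $l_u(0)>0$, there is a $y\in\mathcal Y$ with $y\le g^\kappa$ and*
$$\langle y,Z\rangle>m(y)-\kappa C|y|.$$

The theorem takes the place of the min–max backlog formula in [1]. In a leakage queue, a sequence $y\in\mathcal Y$ that vanishes once stays zero. With memory, it may vanish and resume many times.

*Proof.* Pairing Eq. (3) with $y$ gives $\langle y,\delta+l_u-l_o\rangle=B(0)-\langle\nu,B\rangle$. Therefore
$$\langle y,Z\rangle-m(y)=\langle y,l_u\rangle-\langle y,l_o\rangle-B(0)-\langle\nu,C-B\rangle. \tag{4}$$
The sums converge absolutely almost surely, both for a fixed $y$ and simultaneously for all $y\le g^\kappa$. This proves (a).

For (b), set $y_0=1$ and $y_k=(1-\kappa)(f*y)_k\mathbb 1_{B(-k)<C}$. Then $y\le g^\kappa$. Moreover, $B(0)=0$, $\langle y,l_o\rangle=0$, and $\nu_k(C-B(-k))\le\kappa C(f*y)_k$. Insert these into Eq. (4). ∎

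Although $\mathcal Y$ is large, its elements have a rigid structure.

**Lemma 2.** *Every $y\in\mathcal Y$ satisfies $\sum_{k\ge0}|y_{k+1}-y_k|\le3$. Also, with $R=g^\rho*Z$,*
$$\langle y,Z\rangle=R(0)-\langle\nu,R\rangle+\rho\langle f*y,R\rangle. \tag{5}$$

*Proof.* Since $y-f*y=\mathbf 1_0-\nu$, we have $y=g-g*\nu$. The variation of $g$ is at most $1$, that of each delayed copy is at most $2$, and $|\nu|\le1$. For Eq. (5), insert $Z=R-(1-\rho)f*R$. ∎

### C. Two regimes for the analysis

If $\gamma>0$, then $m(y)$ is a weighted average of $C$ and $\mu/\gamma$. As in [1], we call the system *capacity-dominated* if $\gamma C<\mu$ and *leakage-dominated* if $\gamma C>\mu$. We treat both through the parameter
$$N=\min\{C/\mu,\,1/\gamma\}.$$
For every $y\in\mathcal Y$,
$$m(y)\ge\max\{\mu N,\ \mu|y|,\ C|\nu|\}. \tag{6}$$

## IV. Stability and Convergence

**Theorem 2.** *Almost surely, Eq. (2) has a unique solution $B$ on $\mathbb Z$, and this solution is stationary. If $B'$ starts at time $0$ from any history in $[0,C]$, then $\mathrm E|B'(n)-B(n)|\to0$.*

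*Proof.* We use Loynes' construction [17]. Start the queue at time $-j$ with the constant history $0$, and with the constant history $C$. By monotonicity, these converge as $j\to\infty$ to stationary solutions $\underline B\le\overline B$. Every other solution is enclosed by the two approximating sequences. Both claims therefore follow once $d=\overline B-\underline B$ vanishes.

We have $0\le d\le f*d$. Taking expectations gives $d=0$ if $\gamma>0$. If $\gamma=0$, it gives $d=f*d$, and hence
$$\sum_kf_k\,\mathrm E\big[(d(0)-d(-k))^2\big]=0.$$
Since $f_1>0$, ergodicity shows that $d$ is a constant. By Eq. (3), the mean overflow of $\underline B$ is at least $\mu$. So $\underline B(0)=C$ with positive probability, which forces $d=0$. ∎

From now on, $B$ and $l_u$ refer to the steady state. By construction, $B$ is nondecreasing in $C$, and $l_u$ is nonincreasing in $C$.

**Corollary 1.** *If $\gamma>0$, then $\mathrm E[l_u]\ge\gamma\,\mathrm E\big[[-\langle g,\delta\rangle]^+\big]$ for every $C$. If $\gamma=0$, then $\Pr(l_u>0)\to0$ as $C\to\infty$.*

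*Proof.* The first claim is Theorem 1(a) with $y=g$.

For the second, let $B_\infty$ be the increasing limit of $B$ as $C\to\infty$, and let $F=f*B_\infty$. Then $B_\infty\ge F+\delta$. Since $f_1>0$, ergodicity shows that $B_\infty$ is either almost surely finite or almost surely infinite. In the finite case, concavity and $|f|=1$ give
$$\mathrm E\min\{F+\delta,M\}\le \mathrm E\min\{B_\infty,M\}\le \mathrm E\min\{F,M\}.$$
Subtract the right side and let $M\to\infty$. Dominated convergence yields $\mu\le0$, a contradiction. Thus $B(-1)\to\infty$, and $l_u(0)=0$ for all sufficiently large $C$. ∎

## V. Probabilistic Bounds

### A. Gaussian analysis

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define
$$s(y)=\sqrt{\mathrm{Var}\langle y,Z\rangle},\qquad z=\inf_{y\in\mathcal Y}\frac{m(y)}{s(y)}.$$

**Theorem 3.** *Let $\delta$ be a Gaussian process with variance $\sigma^2>0$, and let $C\ge\mu$. Write $\Pr(l_u>0)=\Phi(-\zeta)$.*

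*(a) There is an absolute constant $K$ such that, whenever $z\ge2$,*
$$z-\sqrt{2\log N}-K\sqrt{z\log z}\ \le\ \zeta\ \le\ \sqrt{z^2+2\log N}+2. \tag{7}$$

*(b) If the autocovariance of $\delta$ is nonincreasing in the lag, then*
$$z=\inf_{T\ge1}\frac{C+(\mu-\gamma C)\sum_{k<T}g_k}{\sqrt{\mathrm{Var}\big[\sum_{k<T}g_k\delta(-k)\big]}}. \tag{8}$$

In particular, $-\log\Pr(l_u>0)\sim z^2/2$ whenever $z\to\infty$ and $\log N=o(z^2)$. These conditions hold as $N\to\infty$ for any fixed input with autocovariance $O(t^{-\eta})$, $0<\eta<1$. Indeed, $0\le y\le1$ then gives $s(y)^2=O(|y|^{2-\eta})$. By Eq. (6), $z$ grows at least like $N^{\eta/2}$.

*Proof.* **Lower bound on $\zeta$.** Underflow requires $\delta(0)<0$, so $\zeta>0$. We may therefore assume that $\sqrt{2\log N}\le z$. Put $\kappa=\mu/(zC)$ and
$$X=\sup\big\{z\langle y,Z\rangle/m(y):\ y\in\mathcal Y,\ y\le g^\kappa\big\}.$$
By Theorem 1(b) and Eq. (6), underflow implies $X>z-1$.

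The variable $X$ is a supremum of centered Gaussian variables of variance at most $1$. For such a supremum, Borell's inequality [18] gives $\Pr(X>\operatorname{med}X+t)\le\Phi(-t)$ for $t\ge0$. Also $\mathrm{Var}\,X\le1$, so the median is at most $\mathrm EX+1$. Hence
$$\zeta\ge z-2-\mathrm EX. \tag{9}$$

To estimate $\mathrm EX$, take $\rho=\min\{1,\sqrt z\,\mu/C\}$ and $r=g^\rho$. Then $|r|\le\min\{N,1/\rho\}$ and $m(r)\le(C\rho+\mu)|r|$. Consequently,
$$m(r)\le(\sqrt z+1)\mu N,\qquad \rho\,m(r)\le(\sqrt z+1)\mu,\qquad m(r)\le C\Big(1+\frac1{\sqrt z}+\frac1N\Big). \tag{10}$$
The process $U=z\,(r*Z)/m(r)$ has variance at most $1$. For $y\le g^\kappa$, both $\nu$ and $f*y$ are bounded by $p=f*g^\kappa$, and $|p|\le zN$.

Set $u=\sqrt{2\log(zN)}$ and $v=\sqrt{2\log z}$. By Eq. (5),
$$\frac{z\langle y,Z\rangle}{m(r)}\le[U(0)]^++u|\nu|+\langle p,[-U-u]^+\rangle+\rho v|y|+\rho\langle p,[U-v]^+\rangle.$$
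Multiply by $m(r)/m(y)$ and apply Eqs. (6) and (10). This yields
$$X\le u\Big(1+\frac1{\sqrt z}+\frac1N\Big)+(\sqrt z+1)\Big(v+[U(0)]^++\langle p,[-U-u]^+\rangle+\frac{\langle p,[U-v]^+\rangle}{N}\Big).$$
Each of the three random terms has mean at most $1$, because $\mathrm E[U(0)-t]^+\le e^{-t^2/2}$ for $t\ge0$. Since $u\le\sqrt{2\log N}+v$ and $\sqrt{2\log N}\le\min\{z,N\}$, we obtain
$$\mathrm EX\le\sqrt{2\log N}+O(\sqrt{z\log z}).$$
Together with Eq. (9), this is the lower bound.

**Upper bound on $\zeta$.** Let $\psi(t)=\varphi(t)-t\Phi(-t)$. Theorem 1(a) gives
$$|y|\,\mathrm E[l_u]\ge s(y)\,\psi\big(m(y)/s(y)\big).$$
Use $m(y)\ge\mu|y|$ and let $m(y)/s(y)\to z$. Then $\mathrm E[l_u]\ge\mu\psi(z)/z$. In the other direction,
$$\mathrm E[l_u]\le \mathrm E[Z(0)\mathbb 1_{l_u(0)>0}]\le\sigma\varphi(\zeta), \tag{11}$$
since an upper tail of $Z(0)$ maximizes the middle expression among events of given probability.

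Next, $z\sigma\le m(\mathbf 1_0)\le2C$. If $\gamma>0$, the identity $Z=g*Z-f*g*Z$ also gives $z\sigma\le2z\,s(g)\le2\mu/\gamma$. Thus $z\sigma\le2\mu N$. With the Mills ratio bound $\psi(z)\ge\varphi(z)/(z^2+3)$, we conclude that
$$\zeta^2\le z^2+2\log N+2\log(2z^2+6).$$
This implies the upper bound for $z\ge2$.

**Closed form.** Let $z_0$ be the right side of Eq. (8), so that $z\le z_0$. By continuity, it suffices to prove $z_0s(y)\le m(y)$ for all $0\le y\le g$ supported in $[0,M)$. Here $m$ is extended as an affine function of $|y|$. We use induction on $M$, the case $M=0$ being trivial.

Since $z_0s-m$ is convex, we only need to check the vertices $y=g\mathbb 1_D$, where $D=\{k_0<k_1<\cdots\}\subseteq[0,M)$. If $D=[0,M)$, the inequality follows from the definition of $z_0$. Otherwise, close the gaps by setting $y'_j=g_{k_j}\le g_j$. This preserves the total mass and increases no distance between two weights. Therefore $m(y')=m(y)$ and $s(y')\ge s(y)$. The inductive hypothesis applies to $y'$. ∎

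### B. Martingale analysis

We now consider bounded inputs. Our assumption is a two-sided conditional version of the envelopes used in stochastic network calculus [5].

**Assumption (M).** *We have $|Z|\le b$. There are a filtration $(\mathcal F_j)$ to which $Z$ is adapted, a function $\Lambda$, and a constant $K_0$ such that, for all $j$, $n\ge1$, and $a\ge0$,*
$$\Big|\log \mathrm E\big[e^{a(Z(j+1)+\dots+Z(j+n))}\,\big|\,\mathcal F_j\big]-n\Lambda(a)\Big|\le K_0a.$$

For bounded i.i.d. input, this holds with $K_0=0$. It also holds for a function of an irreducible finite Markov chain. In that case $e^{\Lambda(a)}$ is the Perron root of the matrix $(p_{ij}e^{aZ_j})$, and the left side is at most the logarithm of the ratio of the extreme entries of the Perron vector. This is $O(a)$ by analyticity for $a\le1$. For $a\ge1$, it is $O(a)$ by the eigenvalue equation, applied along a path between any two states.

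Taking expectations in (M) shows that $\Lambda$ is convex, that $0\le\Lambda(a)\le ba$, and that $\Lambda(a)/a\downarrow0$ as $a\downarrow0$. For $x>0$, define
$$I(x)=\sup_{\theta\ge0}\Big\{\theta xC-\sum_{k\ge0}\big[\Lambda(\theta g_k)-x(\mu-\gamma C)\theta g_k\big]^+\Big\}\in[0,\infty]. \tag{12}$$
Passing from $I(1)$ to $I(x)$ amounts to dividing $Z$ by $x$.

**Theorem 4.** *Assume (M), and let $0<\varepsilon<1$. There is an $N_0$, depending only on $\varepsilon$ and the net charge process, such that for every retention curve and every capacity with $N\ge N_0$,*
$$e^{-I(1+\varepsilon)}\le\Pr(l_u>0)\le e^{-I(1-\varepsilon)}.$$

For $\gamma C\ge\mu$, all brackets in Eq. (12) are nonnegative and $C$ cancels. So the exponent stops improving by $C=\mu/\gamma$, whatever the shape of the curve.

*Proof.* It suffices to prove the bounds with $1+7\varepsilon$ and $1-3\varepsilon$ for small $\varepsilon$. Write $\mu'=\mu-\gamma C$ and
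$$\Psi_x(\theta,T)=\theta xm_T-\sum_{k<T}\Lambda(\theta g_k).$$
Since $g$ is nonincreasing and $\Lambda(a)/a$ is nondecreasing, the positive brackets in Eq. (12) come first. Hence
$$I(x)=\sup_\theta\inf_{T\ge0}\Psi_x(\theta,T).$$
This gives $I(tx)\ge tI(x)$ for $t\ge1$. Choosing $\theta>0$ with $\Lambda(\theta)\le\theta\mu/2$ shows that $I(1)\ge\theta\mu N/2$.

For a block length $W$, let $J_j=\{jW,\dots,jW+W-1\}$ and $Y_j=\sum_{k\in J_j}Z(-k)$. The *past* of block $j$ is $\mathcal F_{-(j+1)W}$.

**Upper bound.** Reducing $C$ to $\mu/\gamma$ changes neither $I$ nor $N$, and cannot decrease the underflow probability. We may thus assume that $\mu'\ge0$ and $C=\mu N$.

Let $x=1-3\varepsilon$ and $L_x(a)=[\Lambda(a)-x\mu'a]^+$. Choose $a_0>0$ and then $W$ such that
$$\Lambda(a_0)\le\tfrac12\varepsilon^2\mu a_0,\qquad K_0+\frac{\log2}{a_0}\le\tfrac12\varepsilon^2\mu W.$$
We claim that, for all $a\ge0$,
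$$\log \mathrm E\big[e^{a[Y_j-x\mu'W]^+}\,\big|\,\text{past}\big]\le W\big(L_x(a)+\varepsilon^2\mu a\big). \tag{13}$$
By (M), the left side is at most $WL_x(a)+K_0a+\log2$. This proves the claim for $a\ge a_0$. At $a_0$ it gives the bound $W\varepsilon^2\mu a_0$, and convexity then covers $a<a_0$.

Put $h=g^\kappa$ with $\kappa=\varepsilon\mu/C$, so that $|h|\le N/\varepsilon$. On underflow, Theorem 1(b) gives $y\le h$ with $\langle y,Z\rangle>(1-\varepsilon)m(y)$. Therefore
$$\langle y,Z-x\mu'\rangle>(x+2\varepsilon)C.$$
Replace $y$ by its minimum on each block. By Lemma 2, this changes the left side by at most $3W(b+\mu)$, which is at most $\varepsilon C$ for large $N$. So underflow implies
$$S:=\sum_j\Big(\min_{k\in J_j}h_k\Big)[Y_j-x\mu'W]^+>(x+\varepsilon)C.$$
Apply Eq. (13) successively, starting with the most recent block. Since $L_x$ is nondecreasing and $h\le g$, monotone convergence gives
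$$\log \mathrm E[e^{\theta S}]\le\sum_kL_x(\theta g_k)+\theta\varepsilon C.$$
Markov's inequality now yields $\Pr(l_u>0)\le e^{-I(x)}$.

**Lower bound.** We may assume that $H=I(1+6\varepsilon)+1$ is finite.

*Step 1: a dominant time scale.* Extend $\Psi_x$ to real $T\ge0$ by linear interpolation. It is continuous, concave in $\theta$, and quasi-convex in $T$. Under these conditions, Sion's minimax theorem [19] permits exchanging $\sup_\theta$ and $\min_{T\in[0,M]}$.

Let $x=1+5\varepsilon$, and suppose that $\sup_\theta\Psi_x(\theta,T)>H$ for all $T$. Then there are $\theta_M$ with $\Psi_x(\theta_M,T)>H$ for all $T\le M$. A finite limit point of $\theta_M$ would give $I(x)\ge H$, which is false. If $\theta_M\to\infty$, concavity gives $\Psi_x\ge0$ everywhere. Then $\Psi_{x+\varepsilon}\ge\theta\varepsilon\mu N$, and $H=\infty$, which is also false.

So $\sup_\theta\Psi_x(\theta,T)\le H$ for some $T$, necessarily positive. Rounding $T$ up increases $m_T$ by at most $\mu\le m_T/N$. For large $N$, we obtain an integer $T\ge1$ with
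$$\sup_\theta\Psi_{1+4\varepsilon}(\theta,T)\le H. \tag{14}$$

*Step 2: a change of measure.* For the blocks that meet $[0,T)$, let $w_j=g_{jW}$. Monotonicity of $g$ gives
$$W\sum_jw_j\le G_T+W,\qquad\Big|\langle g^{[T]},Z\rangle-\sum_jw_jY_j\Big|\le bW. \tag{15}$$
The function $\theta(1+3\varepsilon)m_T-W\sum_j\Lambda(\theta w_j)$ is positive for small $\theta>0$. By Eq. (14), it is at most $H-\varepsilon\theta m_T$. It therefore has a maximizer $\theta>0$. At this point there are subgradients $t_j\in\partial\Lambda(\theta w_j)$ with
$$W\sum_jw_jt_j=(1+3\varepsilon)m_T,\qquad W\sum_j\Lambda^*(t_j)\le H,$$
where $\Lambda^*(t)=\sup_{a\ge0}\{at-\Lambda(a)\}$.

Let $\Lambda_j$ be the cumulant generating function of $Y_j$ given its past. By (M),
$$a(Wt_j-K_0-\mu)-\Lambda_j(a)\le W\Lambda^*(t_j)-a\mu.$$
Let $a_j$ be the smallest maximizer of the left side over $a\ge0$. Define $\widetilde\Pr$ by the density $\prod_j e^{a_jY_j-\Lambda_j(a_j)}$.

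Under $\widetilde\Pr$, block $j$ has conditional mean $\Lambda_j'(a_j)\ge Wt_j-K_0-\mu$, with equality if $a_j>0$. Its conditional relative entropy is
$$a_j\Lambda_j'(a_j)-\Lambda_j(a_j)\le W\Lambda^*(t_j).$$
So the total relative entropy is at most $H$. Under $\widetilde\Pr$, the sum $\sum_jw_jY_j$ consists of a predictable part of at least
$$(1+3\varepsilon)m_T-(K_0+\mu)(G_T/W+1)$$
and a martingale part of variance at most $b^2W(G_T+W)$.

Take $W\ge2(K_0+\mu)/(\varepsilon\mu)$. By Eqs. (6) and (15) and Chebyshev's inequality, the event
$$\mathcal A=\{\langle g^{[T]},Z\rangle\ge(1+\varepsilon)m_T\}$$
satisfies $\widetilde\Pr(\mathcal A)\ge1-O(1/N)$. The entropy inequality $\widetilde\Pr(\mathcal A)\log(1/\Pr(\mathcal A))\le H+\log2$ gives
$$-\log\Pr(\mathcal A)\le(1+O(1/N))(H+\log2).$$

*Step 3: conclusion.* Theorem 1(a) gives $G_T\,\mathrm E[l_u]\ge\varepsilon m_T\Pr(\mathcal A)$. Since $l_u\le b$, it follows that $\Pr(l_u>0)\ge(\varepsilon\mu/b)\Pr(\mathcal A)$. As $I(1+6\varepsilon)$ grows at least linearly in $N$, we have for large $N$
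$$-\log\Pr(l_u>0)\le\frac{1+7\varepsilon}{1+6\varepsilon}\,I(1+6\varepsilon)\le I(1+7\varepsilon).$$
None of the constants depends on $g$ or $C$. ∎

## VI. Evaluation of Storage Models

### A. Impact of the retention curve

In this subsection we assume (M). We also assume that the *effective net charge* $\alpha(a)=\mu-\Lambda(a)/a$ is negative for some $a$, that is, sustained deficits are possible.

**Exponential decay.** Let $g_k=(1-\gamma)^k$ and $C=c/\gamma$, with $c>0$ fixed and $\gamma\to0$. After multiplication by $\gamma$, the braces in Eq. (12) converge as Riemann sums to
$$\int_0^\theta\min\{xc,\ x\mu-\Lambda(a)/a\}\,da.$$
For $x$ near $1$, this concave function of $\theta$ tends to $-\infty$, so the suprema converge as well. Theorem 4 gives
$$-\gamma\log\Pr(l_u>0)\to\int_0^\infty\min\{c,[\alpha(a)]^+\}\,da.$$
This is an exponent of the type found in [10]. It equals the area under $\alpha$, cut off at height $c$. The exponent of the martingale bound in [1] is the area of the inscribed rectangle of height $c$.

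**Non-summable curves.** These include the kinetic, diffusion, and fractional models. Set
$$L(a)=[\Lambda(a)-\mu a]^+,\qquad I_C=\sup_{\theta\ge0}\Big\{\theta C-\sum_kL(\theta g_k)\Big\}.$$

**Corollary 2.** *Under the assumptions of this subsection, let $\gamma=0$ and $0<\varepsilon<1$. For all $C$ above a threshold that does not depend on $g$,*
$$e^{-I_{(1+\varepsilon)C}}\le\Pr(l_u>0)\le e^{-I_{(1-\varepsilon)C}}.$$
*Consequently, the capacity needed for $\Pr(l_u>0)\le p$, where $0<p<1$, is $(1+o(1))C_p$ as $C_p\to\infty$, with*
$$C_p=\inf_{\theta>0}\frac1\theta\Big\{\log\frac1p+\sum_{k\ge0}L(\theta g_k)\Big\}.$$

*Proof.* The convex function $\ell(a)=\Lambda(a)-\mu a$ has a unique positive root. Its slope is bounded below by a positive constant from a point slightly before this root onward. So for each $t>1$ and all sufficiently small $\eta>0$,
$$L(a/t)\le[\ell(a)-\eta a]^+\le[\ell(a)+\eta a]^+\le L(ta)\qquad(a\ge0).$$
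This gives $I_{xC/t}\le I(x)\le I_{xtC}$ for $x$ near $1$, and Theorem 4 yields the bounds. Finally, $I_C>\log(1/p)$ for $C>C_p$, and $I_C<\log(1/p)$ for $C<C_p$. ∎

For example, let $g_k\sim Ak^{-\beta}$ with $0<\beta<1$. Comparison with an integral gives $\sum_kL(\theta g_k)\sim J(A\theta)^{1/\beta}$ as $\theta\to\infty$, where $J=\int_0^\infty L(t^{-\beta})\,dt\in(0,\infty)$. Hence, as $C\to\infty$,
$$-\log\Pr(l_u>0)\sim(1-\beta)\Big(\frac\beta J\Big)^{\beta/(1-\beta)}\Big(\frac CA\Big)^{1/(1-\beta)}.$$
The underflow probability decays faster than exponentially in $C$. An exponential curve fitted to the same device would instead predict a floor.

### B. Sharpness of the Gaussian margin

The term $\sqrt{2\log N}$ in Eq. (7) matters when the fluctuations are large relative to the average surplus. The next theorem gives the exact exponent for diffusion-limited storage in this regime.

**Theorem 5.** *Let $g_k\sim A/\sqrt k$. Let $\delta$ be i.i.d. Gaussian with variance $1$ and mean $\mu=e^{-\lambda}$, and let $C=2Ac\lambda$ with $c\ge2$ fixed. As $\lambda\to\infty$,*
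$$\log N\sim\lambda,\qquad z\sim c\sqrt{2\lambda},\qquad\zeta\sim(c-1)\sqrt{2\lambda}.$$
*That is, $\Pr(l_u>0)=\mu^{(c-1)^2+o(1)}$.*

The dominant time scale alone would predict $\mu^{c^2+o(1)}$. Intuitively, brief peaks saturate the terminal and spill the surplus before the interior can fill.

*Proof.* Clearly $\log N\sim\lambda$. We have $G_T\sim2A\sqrt T$ and $\sum_{k<T}g_k^2\sim A^2\log T$. In Eq. (8), the choice $T=\lceil e^{2\lambda}\rceil$ gives $(c+o(1))\sqrt{2\lambda}$. Every $T\le\lambda^4e^{2\lambda}$ gives at least $(c-o(1))\sqrt{2\lambda}$, and larger $T$ give at least a constant times $\lambda^{3/2}$. This determines $z$, and Theorem 3 gives the lower bound on $\zeta$.

Fix $0<\eta<1$ and put $a=c-1+2\eta>1$. By Eq. (11), it remains to show that
$$\mathrm E[l_u]\ge e^{-(a^2+o(1))\lambda}. \tag{16}$$
Call an event *negligible* if its probability is $O(e^{-D\lambda})$ for every $D$. Let $n=\lceil e^\lambda\rceil$, $\rho=e^{-\lambda}\lambda^{-2}$, $r=g^\rho$, and $R=r*Z$.

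*Step 1: covariances.* From $g=r+\rho\,g*f*r$ we get
$$0\le g_k-r_k\le\rho(g*g)_k=O(\rho).$$
With $M=\lceil\rho^{-2}\rceil$, we also have $\sum_{k\ge M}r_kr_{k+t}\le g_M/\rho=O(1)$. Therefore
$$V:=\mathrm{Var}\,R(0)=\sum_{k<M}g_k^2+O(1)\sim2A^2\lambda.$$
For $1\le t\le M$, the covariance of $R$ at any lag of at least $t$ is bounded by
$$g_tG_t+\sum_{t\le k<M}g_k^2+O(1)\le A^2\log(M/t)+o(\lambda).$$

*Step 2: sampling along a random walk.* Let $S_0=0,S_1,\dots$ be a random walk with step distribution $f$, independent of $\delta$. As $s\uparrow1$,
$$\sum_t\Pr(S_1>t)s^t=\frac1{(1-s)\sum_kg_ks^k}\sim\frac{(1-s)^{-1/2}}{A\sqrt\pi}.$$
The Tauberian theorem for monotone coefficients [20, XIII.5] gives $\Pr(S_1>t)\sim t^{-1/2}/(A\pi)$. So there is a $c'>0$ such that, for $j>\lambda^2$,
$$\Pr(S_j<j^2/\lambda^4)\le(1-c'\lambda^2/j)^j\le e^{-c'\lambda^2}.$$
For $j\le\lambda^2$, this event is empty. Outside a negligible event, we thus have $|S_i-S_j|\ge|i-j|^2/\lambda^4$ for all $i,j\le2n$.

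Given such a walk, the variables $X_i=R(-S_i)$ are centered Gaussian with variance $V$. By Step 1, uniformly for $1\le|i-j|\le n$,
$$\mathrm{Corr}(X_i,X_j)\le1-\frac{\log|i-j|}\lambda+o(1). \tag{17}$$

*Step 3: extremes.* We claim that

(i) the event $\mathcal A=\{\max_{i<n}X_i>2Aa\lambda\}$ has probability at least $e^{(1-a^2-o(1))\lambda}$;

(ii) the event $\{\min_{n\le i<2n}X_i\ge-2A(1-\eta)\lambda\}$ is negligible.

Fix a large integer $d$, and let $q=\lfloor n^{1/d}/2\rfloor$. Consider the indices $i=\sum_{l=1}^{d-1}i_l(2q)^l<n$ with digits $0\le i_l<q$. If the highest digit in which two indices differ is $l$, their distance is at least $(2q)^l/2$. By Eq. (17), their correlation is at most $1-l/d+o(1)$.

Reading digits from the highest, these indices form the leaves of a $q$-ary tree. Attach independent centered normal variables to its vertices. Give each non-root vertex variance $(d-1)V/d^2$, and give the root variance $V(1-(1-1/d)^2)\le2V/d$. The sums $X_i'$ along root-to-leaf paths have variance $V$ and correlations $1-l(d-1)/d^2$. For large $\lambda$, these exceed the correlations of the $X_i$.

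Slepian's lemma [18] states that, at equal variances, smaller correlations make the maximum stochastically larger. It therefore suffices to bound $\max X_i'$ from below. Following the largest child at each level yields $d-1$ independent maxima of $q$ normal variables. After standardization, each exceeds $t\sqrt{2\log q}$ with probability $q^{1-t^2+o(1)}$ if $t>1$, and outside a negligible event if $0<t<1$. If all of them do, the non-root vertices contribute at least
$$\big(t(1-1/d)^{3/2}-o(1)\big)\,2A\lambda.$$

For (i), take $t$ slightly above $a(1-1/d)^{-3/2}$, require the root variable to be positive, and let $d\to\infty$. For (ii), apply the same construction to $-X_{n+i}$ with $t=1-\eta/3$. The root variable is below $-2A\lambda\eta/3$ with probability at most $e^{-(\eta^2d/18-o(1))\lambda}$. Since $d$ is arbitrary, this proves (ii).

*Step 4: optional stopping.* By Eq. (3), the process $Q=B+R$ satisfies
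$$Q-f*Q=\mu+l_u-l_o-\rho f*R.$$
With respect to the filtration generated by all of $\delta$ and by $S_0,\dots,S_i$, the sequence
$$Q(-S_i)+\sum_{j<i}(Q-f*Q)(-S_j)$$
is a martingale.

On $\mathcal A$, let $\tau_1$ be the first $i$ with $X_i>2Aa\lambda$. Let $\tau_2$ be the first $i\ge n$ with $X_i<-2A(1-\eta)\lambda$, capped at $2n$. Off $\mathcal A$, set $\tau_1=\tau_2=n$. Optional stopping, stationarity, and $0\le B\le C$ give
$$2n\,\mathrm E[l_u]\ge \mathrm E\Big[\mathbb 1_{\mathcal A}\Big(X_{\tau_1}-X_{\tau_2}-C-2n\mu-\rho\sum_{j<2n}|(f*R)(-S_j)|\Big)\Big].$$
The last term in parentheses exceeds $1$ only on a negligible event, since $n\rho\sim\lambda^{-2}$ and $f*R$ has variance at most $V$. By (ii), on $\mathcal A$ the expression in parentheses is thus at least $2A\eta\lambda-O(1)\ge1$, outside a negligible event. Its second moment is $e^{O(\lambda)}$, so by the Cauchy–Schwarz inequality that event contributes $O(e^{-D\lambda})$ for every $D$.

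Now (i) gives Eq. (16). Letting $\eta\to0$ completes the proof. ∎

## VII. Conclusions

We analyzed a finite-capacity storage model with an arbitrary nonincreasing log-convex retention curve. For bounded input under Assumption (M), the underflow exponent of a large system is given by an explicit functional of the curve, up to a vanishing rescaling of the fluctuations. For Gaussian input, we obtained two-sided bounds with a safety margin that is sharp to leading order. In both cases the device enters only through a curve that can be measured on a resting cell.

Several questions remain. We have not determined prefactors, and our Gaussian index is in closed form only for nonincreasing autocovariance. It would also be useful to treat Gaussian input with a daily cycle in its mean, and devices whose retention depends on the level.
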